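\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title[The Shape of Risk-sensitive Saddle Points]
{The Shape of Saddle Points in Zero-sum Risk-sensitive Games for Continuous Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how the saddle points of a discounted risk-sensitive zero-sum game for a continuous time Markov chain can depend on time, when there are finitely many states and actions. Some saddle point is analytic between finitely many switching times on the whole infinite horizon, and its pieces solve rational differential equations of Briot--Bouquet type. Conversely, every $[0,1]$-valued function of this kind is the probability that all optimal strategies of some irreducible game give to one action. As the risk parameter or the horizon grows, the optimal actions of a single finite game can follow any bounded trajectory of any polynomial vector field.
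\end{abstract}

\vspace{5mm}
\noindent
{\it Key words:} Risk-sensitive cost, HJI equation, saddle point equilibrium, switching times, Briot--Bouquet equation, universality.

\vspace{3mm}
\noindent
{\it 2020 Mathematics Subject Classification.} Primary 91A15, Secondary 93E20, 34M35.

\section{Introduction}
This paper starts from \cite{GKP}, where Ghosh, Kumar and Pal solve zero-sum risk-sensitive games for continuous time Markov chains. For the discounted cost they characterize the value by a differential equation in the risk parameter $\theta$, which is singular at $\theta=0$. Their saddle point has the form $\bar v(\theta e^{-\alpha t},i)$, where $\bar v$ comes from a measurable selection theorem. The existence theory has since been extended to unbounded rates and costs for the discounted, finite horizon and ergodic criteria \cite{GP,ZGX,GGPP}. We ask a different question: which functions can $\bar v$ be?

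We answer it completely for finite games. There is always a piecewise analytic saddle point with finitely many switches on $[0,\infty)$, and for large $t$ it is a convergent power series in $e^{-\alpha t}$ (Theorem \ref{reg}). Its pieces solve rational differential equations of a specific form, and there is no other restriction (Theorem \ref{main}). Thus a strategy always settles down as $\theta e^{-\alpha t}\to0$. In the opposite direction it need not: as $\theta\to\infty$, the unique optimal actions of one fixed irreducible game can trace any bounded solution of a polynomial differential equation, such as a Lorenz trajectory (Theorem \ref{univ}). The same can happen as the horizon grows, while the relative values converge exponentially to a solution of the ergodic equation (Theorem \ref{fh}).

The closest earlier results concern models in which pure actions suffice. Jaquette \cite{J} showed that discounted risk-sensitive decision processes in discrete time have ultimately stationary optimal policies. Finitely many switches on a bounded time interval were obtained by Miller \cite{Mi} for continuous time decision processes, and by Rabe and Schewe \cite{RS} for reachability games in which each state belongs to one player. In those two works the equation is linear between switches. With simultaneous moves it is rational, its denominators may vanish on the solution, and the infinite horizon adds the singular point. We deal with this by working in an ordered field of formal series, an idea taken from Bewley and Kohlberg \cite{BK}. The converse direction is in the spirit of Lehrer, Solan and Solan \cite{LSS}, who characterized the values of risk-neutral decision processes as functions of the discount factor. It also borrows two general ideas: games can perform arithmetic, as in \cite{Da}, and arbitrary dynamics can be hidden in an order preserving system, as in \cite{Sm}.

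Section 2 describes the games and the relevant class of functions. Section 3 proves the regularity theorem, and Section 4 constructs games with prescribed saddle points. Section 5 treats the finite horizon cost, and Section 6 concludes.

\section{Problem Description}
A \emph{finite game} has a finite state space $S$ and, in each state, a finite set of actions for each player. Repeating actions makes these sets independent of the state, as in \cite{GKP}. The data are conservative transition rates $\pi_{ij}(u_1,u_2)$ and a running cost $r(i,u_1,u_2)$, both extended bilinearly to mixed actions. Player 1 minimizes. We fix $M>0$ with $-\pi_{ii}\le M$. Adding a constant to $r$ does not change the optimal strategies, so we allow $r$ to have either sign.

A Markov strategy $v_k$ of player $k$ assigns a mixed action $v_k(t,i)$ to each time and state, measurably in $t$. A pair of such strategies determines a Markov chain $Y(\cdot)$, and we write $r_t=r(Y(t),v_1(t,Y(t)),v_2(t,Y(t)))$. We call the game \emph{irreducible} if the pairs $(i,j)$ with $\pi_{ij}(u_1,u_2)>0$ for all $u_1,u_2$ form a strongly connected graph. Then $P(Y(t)=j)>0$ for all $j$, all $t>0$ and all strategies.

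Throughout, $|\cdot|$ is the maximum norm, $\mathbf 1$ is a vector of ones, and $\val A$ is the value of the matrix game $A$ in which the row player minimizes. A rational map has \emph{no pole} on a set if it can be written with a denominator that does not vanish there.

\subsection{Discounted Cost Criterion}
For $\theta>0$ the cost is
\[
I_\theta(i,v_1,v_2)=E_i^{v_1,v_2}\Big[e^{\theta\int_0^\infty e^{-\alpha t}r_t\,dt}\Big].
\]
Rescaling time, we take $\alpha=1$. For $y\in\mathbb R^S$ put
\[
A_i(\theta,y)=\Big(\sum_j\pi_{ij}(u_1,u_2)y_j+\theta r(i,u_1,u_2)y_i\Big)_{u_1,u_2},\qquad H_i=\val A_i .
\]
By \cite[Theorem 3.1]{GKP} the game has a value $\psi_i(\theta)$, which solves the Hamilton--Jacobi--Isaacs (HJI) equation
\begin{equation}\label{hji}
D\psi=H(\theta,\psi),\qquad \psi(0+)=\mathbf 1,\qquad\text{where } D=\theta\frac{d}{d\theta}.
\end{equation}
A strategy is optimal if it guarantees the value. We need the following form of the verification argument.

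\begin{lemma}\label{ver}
Let $\psi$ be any $C^1$ solution of \eqref{hji} on $(0,\theta]$, and let $\theta_t=\theta e^{-t}$. Then $\psi(\theta)$ is the value. A Markov strategy $v_k$ is optimal if, for all $j$ and almost all $t$, the action $v_k(t,j)$ is optimal for player $k$ in $A_j(\theta_t,\psi(\theta_t))$. In an irreducible game this condition is also necessary, whatever the initial state.
\end{lemma}
\begin{proof}
Put $d(t,j)=v_1(t,j)^{\top}A_jv_2(t,j)-\val A_j$, with $A_j$ evaluated at $(\theta_t,\psi(\theta_t))$. Dynkin's formula gives
\[
E_i\Big[e^{\int_0^T\theta_sr_s ds}\psi_{Y(T)}(\theta_T)\Big]-\psi_i(\theta)=E_i\int_0^Te^{\int_0^t\theta_sr_sds}\,d(t,Y(t))\,dt .
\]
The left side tends to $I_\theta(i,v_1,v_2)-\psi_i(\theta)$ as $T\to\infty$. If $v_1$ satisfies the condition, then $d\le0$ for every $v_2$. If $v_2$ does, then $d\ge0$ for every $v_1$. This proves the first two claims. If $v_1$ violates the condition, let $v_2(t,j)$ be the first pure best reply to $v_1(t,j)$. Then $d\ge0$, and for some $j$ we have $d(t,j)>0$ on a set of positive measure. By irreducibility $I_\theta>\psi_i(\theta)$. The case of $v_2$ is symmetric.
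\end{proof}

Fix $0<\Theta<\infty$. We shall show that the next two notions coincide.

\begin{definition}\rm
A function $f:(0,\Theta)\to[0,1]$ is \emph{forced} if there are an irreducible finite game, a state $o$ and an action $u$ such that, for the risk parameter $\Theta$, every optimal Markov strategy of player 1 satisfies $v_1(t,o)(u)=f(\Theta e^{-t})$ for almost all $t$.
\end{definition}

\begin{definition}\label{bb}\rm
A function $f$ on $(0,\Theta)$ is \emph{piecewise Briot--Bouquet} if $[0,\Theta]$ can be divided into finitely many intervals with the following properties.
\begin{itemize}
\item[(i)] Inside the first interval $[0,b]$, $f$ is a component of a map $x$ which is real analytic on $[0,b]$ and solves $\theta x'=p(x)$ for a polynomial vector field $p$.
\item[(ii)] Inside each other interval $[a,b]$, $f=R(\theta,x(\theta))$, where the map $x$ is real analytic on $[a,b]$ and solves
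\[
\big((\theta-c)^Nx\big)'=(\theta-c)^Nq(\theta,x).
\]
Here $c\in\{a,b\}$, $N\ge0$ is an integer, and $q,R$ are rational with no pole on the graph of $x$ over $[a,b]$.
\end{itemize}
\end{definition}

No continuity is required at the division points. For $N=0$, the equation in (ii) is an arbitrary regular rational differential equation.

\subsection{Finite Horizon Cost Criterion}
The ergodic game is approached in \cite[Section 4]{GKP} through the cost $E_i^{v_1,v_2}[\exp\int_0^Tr_t\,dt]$. Its value $\psi(T)$ solves
\begin{equation}\label{fhji}
\psi'=H(1,\psi),\qquad\psi(0)=\mathbf 1 .
\end{equation}
Lemma \ref{ver} holds for this cost, with the same proof and with the matrices $A_j(1,\psi(T-t))$.

\section{Analysis of Discounted Cost Criterion}
We use the theorem of Shapley and Snow \cite{SS}. Every real matrix $A$ has a square submatrix $B$, called a kernel, such that $\Delta=\mathbf 1^\top\adj(B)\mathbf 1\ne0$ and
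\begin{equation}\label{ss}
\val A=\frac{\det B}{\Delta},\qquad \bar v_1^\top=\frac{\mathbf 1^\top\adj(B)}{\Delta},\qquad\bar v_2=\frac{\adj(B)\mathbf 1}{\Delta},
\end{equation}
where $\bar v_1,\bar v_2$, extended by zero, are optimal in $A$. For each size of $A$ this is a universal statement about polynomial inequalities. By Tarski's principle it therefore holds in every real closed field, and so in every ordered field.

Fix $c\ge0$ and a side, and write $\theta=c\pm s$, with the plus sign if $c=0$. Order the field $\mathbb R((s))$ of formal Laurent series by the sign of the lowest coefficient. Then $H(\theta,y)$ is defined for $y\in\mathbb R((s))^S$, and it maps power series to power series. The coefficients of $My_i+\sum_j\pi_{ij}y_j$ are nonnegative and sum to $M$. Hence, over either field,
\begin{equation}\label{lip}
\big|My+H(\theta,y)-M\tilde y-H(\theta,\tilde y)\big|\le(M+\theta\|r\|_\infty)\,|y-\tilde y| .
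\end{equation}

\begin{lemma}\label{formal}
There is $\hat\psi\in\mathbb R[[s]]^S$ with constant term $\psi(c)$ such that $D\hat\psi=H(\theta,\hat\psi)$.
\end{lemma}
\begin{proof}
Put $\mathcal E(P)=H(\theta,P)-DP$. Starting from $P=\psi(c)$, we add terms $s^L\xi$ with $\xi\in\mathbb R^S$ for $L=1,2,\dots$

Let $c>0$ and $\mathcal E(P)=O(s^{L-1})$. By \eqref{lip},
\[
\mathcal E(P+s^L\xi)=\mathcal E(P)\mp cLs^{L-1}\xi+O(s^L).
\]
This is $O(s^L)$ for a suitable $\xi$.

Let $c=0$. Initially $\mathcal E(\mathbf 1)=O(s)$. Suppose $\mathcal E(P)=O(s^L)$. Then $H(\theta,P+s^L\xi)-DP=s^LG(\xi)+O(s^{L+1})$ for some map $G$ on $\mathbb R^S$. By \eqref{lip}, $M\xi+G(\xi)$ is $M$-Lipschitz. The contraction $\xi\mapsto(M\xi+G(\xi))/(M+L)$ has a fixed point, which satisfies $G(\xi)=L\xi$. For this $\xi$ we get $\mathcal E(P+s^L\xi)=O(s^{L+1})$.

In both cases \eqref{lip} shows that the resulting series has $\mathcal E(\hat\psi)=0$.
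\end{proof}

\begin{lemma}\label{conv}
There are $\delta>0$, an integer $N\ge1$, a map $x$ analytic for $0\le s\le\delta$, and a rational map $q$ with no pole on the graph of $x$, such that
\begin{equation}\label{normal}
D(s^Nx)=s^Nq(\theta,x).
\end{equation}
For $0<s\le\delta$, the value $\psi$ and a pair of optimal actions in each $A_i(\theta,\psi)$ are rational functions of $(\theta,x)$, with no pole on the graph over $0\le s\le\delta$.
\end{lemma}
\begin{proof}
Choose a kernel of each $A_i(\theta,\hat\psi)$ over $\mathbb R((s))$. Let $B_i(\theta,y)$ be the submatrix of $A_i(\theta,y)$ with the same rows and columns. The formulas \eqref{ss} define a polynomial $\Delta_i$ and rational functions $F_i=\det B_i/\Delta_i$, $\bar v_{1i}$, $\bar v_{2i}$ of $(\theta,y)$. They satisfy
\[
B_i\bar v_{2i}=F_i\mathbf 1,\qquad \bar v_{1i}^\top B_i=F_i\mathbf 1^\top,\qquad \mathbf 1^\top\bar v_{1i}=\mathbf 1^\top\bar v_{2i}=1 .
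\]
Differentiate the first identity and multiply it by $\bar v_{1i}^\top$. This gives
\begin{equation}\label{env}
Q_{ij}:=\frac{\partial F_i}{\partial y_j}=\bar v_{1i}^\top\frac{\partial B_i}{\partial y_j}\bar v_{2i}.
\end{equation}

Let $k_i$ be the order in $s$ of the nonzero series $\Delta_i(\theta,\hat\psi)$. Take $N>4M$ larger than every $k_i$. Write $\hat\psi=P+s^N\hat x$, where $P$ is a polynomial and $\hat x(0)=0$, and substitute $y=P+s^Nx$. Any polynomial in $(\theta,y)$ then becomes a polynomial in $(s,x)$ that is congruent modulo $s^N$ to its value at $\hat\psi$. In particular $\Delta_i=s^{k_i}\tilde\Delta_i(s,x)$, where $\tilde\Delta_i(0,x)$ is a nonzero constant.

At $\hat\psi$ the entries of $\bar v_{1i},\bar v_{2i}$ lie between $0$ and $1$, so their numerators are divisible by $s^{k_i}$. Consequently $\bar v_{1i}$, $\bar v_{2i}$, $F_i=\bar v_{1i}^\top B_i\bar v_{2i}$ and $Q$, as functions of $(s,x)$, have no pole on $\{s=0\}$.

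Since $\partial_xF=s^NQ$, the difference $F(\theta,P+s^Nx)-F(\theta,P)$ is divisible by $s^N$. So is
\[
F(\theta,P)-DP=F(\theta,P)-F(\theta,\hat\psi)+D(s^N\hat x).
\]
Hence $q=s^{-N}\big(F(\theta,P+s^Nx)-DP\big)$ has no pole on $\{s=0\}$. It satisfies $\partial_xq=Q$, and $\hat x$ solves \eqref{normal} formally. That equation reads
\begin{equation}\label{bbeq}
s\frac{dx}{ds}+Nx=g(s,x):=\pm\frac{s}{\theta}\,q .
\end{equation}
The map $g$ is holomorphic near the origin, and $g(0,0)=0$ because $\hat x(0)=0$. If $c>0$, then $\partial_xg(0,0)=0$. If $c=0$, then by \eqref{env} $\partial_xg(0,0)$ is the rate matrix of a pair of stationary strategies, and its norm is at most $2M<N/2$.

We now apply the classical convergence argument for Briot--Bouquet equations. Choose $\delta_1,\delta_2>0$ such that $\|\partial_xg\|\le N/2$ and $|g(s,0)|\le N\delta_2/2$ for complex $|s|\le\delta_1$, $|x|\le\delta_2$. The map
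\[
x(\cdot)\longmapsto\int_0^1\tau^{N-1}g(\tau s,x(\tau s))\,d\tau
\]
is a contraction on the holomorphic maps on $|s|<\delta_1$ with $|x|\le\delta_2$ and $x(0)=0$. Its fixed point solves \eqref{bbeq}. A formal solution vanishing at $0$ is unique, since $(k+N)I-\partial_xg(0,0)$ is invertible for every $k\ge1$. Therefore $\hat x$ converges.

The optimality of $\bar v_{1i},\bar v_{2i}$ in $A_i(\theta,\hat\psi)$ now consists of finitely many inequalities between convergent series. They hold for all small real $s>0$, so the sum of $\hat\psi$ solves the HJI equation there. It equals $\psi$, by Lemma \ref{ver} if $c=0$ and by uniqueness for Lipschitz equations if $c>0$.
\end{proof}

\begin{theorem}\label{reg}
In every finite game the value is piecewise Briot--Bouquet on $(0,\Theta)$. There is a saddle point $v_k^*(t,i)=\bar v_k(\Theta e^{-t},i)$, $k=1,2$, for the risk parameter $\Theta$ such that all components of $\bar v_1,\bar v_2$ are piecewise Briot--Bouquet. Moreover:
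\begin{itemize}
\item[(a)] It is analytic in $t$ outside a finite set, and its supports change only finitely often on $[0,\infty)$.
\item[(b)] For large $t$ it is a convergent power series in $e^{-t}$. The constant term is a stationary saddle point of the risk-neutral discounted game.
\item[(c)] If at most one player has a choice in each state, it is pure, piecewise constant and ultimately stationary.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{conv} provides one-sided neighbourhoods of every $c\in[0,\Theta]$. We shrink those with $c>0$ so that they avoid $0$. By compactness, $[0,\Theta]$ splits into finitely many intervals, each contained in such a neighbourhood of one of its endpoints. Use the optimal actions of Lemma \ref{conv} inside these intervals and arbitrary optimal actions at the division points. By Lemma \ref{ver} this defines a saddle point.

On every interval but the first, dividing \eqref{normal} by $\theta$ gives Definition \ref{bb}(ii). On the first interval $Dx=q-Nx$. Let $f$ be any of the rational functions of $(\theta,x)$ in question, and let $\tilde\Delta$ be a common nonvanishing denominator of $f$ and $q$. The derivatives under $D$ of $\theta$, $x$, $1/\tilde\Delta$ and $f$ are polynomials in $\theta$, $x$ and $1/\tilde\Delta$. This gives Definition \ref{bb}(i).

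Part (a) and the series in (b) follow from analyticity on the closed intervals. As $\theta\to0$, the matrix $\theta^{-1}A_i(\theta,\psi)$ tends to $\sum_j\pi_{ij}\psi_j'(0)+r(i,\cdot,\cdot)$. Its value tends to $\psi_i'(0)$ by \eqref{hji}. This is the risk-neutral Shapley equation, and limits of optimal actions are optimal in it. In case (c) all kernels are $1\times1$.
\end{proof}

\section{Construction of Games with Prescribed Saddle Points}
Our plan is to store a solution of a given differential equation in the differences between the values of certain states. Matrix games will do the arithmetic. Let $\mathcal V$ be the class of functions $y\mapsto\val L(y)$, where $L$ is a matrix of linear forms in finitely many variables.

\begin{lemma}\label{arith}
{\rm(a)} The class $\mathcal V$ contains the linear forms. It is closed under linear combinations, maxima, minima and composition.

{\rm(b)} If a rational function $G$ has no pole on a compact set $\mathcal B$, then there is $\hat G\in\mathcal V$ with $\hat G(\Omega,\Omega\gamma)=\Omega G(\gamma)$ for all $\Omega\ge0$ and $\gamma\in\mathcal B$.
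\end{lemma}
\begin{proof}
(a) We have $-\val L=\val(-L^\top)$, and a sum is obtained by playing two games side by side. Suppose that each entry of a matrix is itself the value of a matrix of linear forms. Let the players choose a row and a column, learn both choices, and then play the game attached to that entry. By backward induction this two-stage game has the same value as the original matrix. The entries of its normal form are entries of the attached games. This proves closure under composition. Maxima and minima are values of $1\times2$ and $2\times1$ matrices.

(b) The continuous functions on $\mathcal B$ with the stated property form a vector space $\mathcal R$ containing the affine functions. For $y_1,y_2>0$,
\begin{equation}\label{par}
\val\diag(y_1,y_2)=\frac{y_1y_2}{y_1+y_2}.
\end{equation}
So if $f,g\in\mathcal R$ and $0<f<g$, then $f^2/g=f-\val\diag(f,g-f)\in\mathcal R$. Taking $f=G+C_1$ and $g=C_2$ with large constants shows that $\mathcal R$ is closed under squares, hence under products. If $G\in\mathcal R$ has no zero, take for $f$ a small constant and $g=G^2$. This gives $G^{-2}\in\mathcal R$, hence $1/G\in\mathcal R$.
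\end{proof}

A \emph{hub} is a state $h$ with zero cost, no choice for either player, and a positive rate to every other state. Let $\Gamma$ be an irreducible game with a hub, and put $y=(\psi_j-\psi_h)_{j\ne h}$. Let $J=(0,b)$ with $b\le\infty$. A function on $J$ is a \emph{signal} if it is a linear form in $y$, and it is \emph{available} if it equals $\Phi(y)$ for some $\Phi\in\mathcal V$. For vector functions these terms apply to each component.

An \emph{extension} of $\Gamma$ is an irreducible game with additional states in which $h$ is still a hub, the other old states have the same data, and all old states have the same values. Signals of $\Gamma$ remain signals in an extension.

\begin{lemma}\label{embed}
Let $F_k(y,z)=\val L_k(y,z)$, $1\le k\le n$, where the $L_k$ are matrices of linear forms in $y$ and $z\in\mathbb R^n$. Suppose that in each entry the absolute values of the coefficients of $z$ sum to at most $\Lambda$. Let $\kappa>|\pi_{hh}|+(2n+1)\Lambda$, and let $z$ be a $C^1$ solution on $J$ of
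\begin{equation}\label{zeq}
Dz=-\kappa z+F(y,z),\qquad z(0+)=0 .
\end{equation}
Then for small $\epsilon>0$ there is an extension with new states $k^\pm$ such that $\psi_{k^\pm}=\psi_h\pm\epsilon z_k$ on $J$. Up to a number added to all entries, $A_{k^+}(\theta,\psi)$ equals $\epsilon L_k(y,z)$.
\end{lemma}
\begin{proof}
Since $F$ is Lipschitz, $z$ extends to a solution on $(0,\infty)$. Let $E$ consist of $h$ and the $2n$ new states, and put $K=(\kappa-|\pi_{hh}|)/(2n+1)>\Lambda$. Give every $e\in E$ zero cost, the rate $\pi_{hj}$ to each $j\notin E$, and the rate $K$ to each other state of $E$.

We now perturb the rates of the new states. At $k^+$ the actions are the rows and columns of $L_k$, and at $k^-$ those of $-L_k^\top$. If the chosen entry is $\sum_j\beta_jy_j+\sum_l\beta'_lz_l$, we add
\[
\epsilon\beta_j\ \text{ to the rate to }j,\qquad \beta_l'\ \text{ to the rate to }l^+,\qquad-\epsilon\sum_j\beta_j-\sum_l\beta_l'\ \text{ to the rate to }h.
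\]
Jumps from a state to itself are ignored. For small $\epsilon$ all these rates stay positive, so the game is irreducible.

Keep the old values and set $\psi_{k^\pm}=\psi_h\pm\epsilon z_k$. Then $\sum_{e\in E}(\psi_e-\psi_h)=0$, so the HJI equation still holds at the old states. At a new state $e$ the unperturbed rates contribute
\[
\sum_{j\notin E}\pi_{hj}(\psi_j-\psi_e)+K\sum_{e'\in E}(\psi_{e'}-\psi_e)=D\psi_h-\kappa(\psi_e-\psi_h)
\]
to every entry of $A_e$. The perturbation contributes $\epsilon L_k(y,z)$ at $k^+$ and $-\epsilon L_k(y,z)^\top$ at $k^-$. The HJI equation at either state is therefore \eqref{zeq}. By Lemma \ref{ver}, $\psi$ is the value.
\end{proof}

The lemma needs strong damping. The next one shows that the damping required does not depend on the forcing terms, so these may be chosen afterwards.

\begin{lemma}\label{prog}
Let $G(\gamma,\xi)$ be a rational map into $\mathbb R^n$ with no pole on a compact set $\mathcal B$. There is $m_0$, depending only on $G$, $\mathcal B$ and $\Gamma$, such that the following holds for $m>m_0$. Let $\Omega\ge0$ and $(\gamma,\xi)\in\mathcal B$ be functions on $J$, and let $\Omega$, $\Omega\gamma$, $Z$ and $\tilde Z$ be available. Suppose that $z=\Omega\xi+Z$ is $C^1$, that $z(0+)=0$, and that
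\[
Dz=-mz+\Omega G(\gamma,\xi)+\tilde Z .
\]
Then $z$ is a signal in an extension of $\Gamma$.
\end{lemma}
\begin{proof}
Fix matrices of linear forms representing the components of $\hat G$. Then $z$ solves \eqref{zeq} with $\kappa=m$ and $F=\hat G(\Omega,\Omega\gamma,z-Z)+\tilde Z$, where the available functions are written in terms of $y$. Each $F_k$ is the value of a matrix whose entries are a fixed linear form in $z$ plus a function of $y$ in $\mathcal V$. The two-stage construction in Lemma \ref{arith}(a) turns this into a matrix of linear forms with the same coefficients of $z$. So $\Lambda$ depends only on $\hat G$, and Lemma \ref{embed} applies.
\end{proof}

\begin{lemma}\label{out}
Let $f_1,\dots,f_n:J\to[0,1]$, let $Z_0$ be positive outside a finite subset of $J$, and put $Z_k=f_kZ_0$. Suppose that $Z_0,\dots,Z_n$ are $C^1$ and vanish at $0+$, and that they and $DZ_0,\dots,DZ_n$ are available. Then some extension has states $o_1,\dots,o_n$, with two actions for each player, such that $(f_k,1-f_k)$ is the only optimal action of player 1 in $A_{o_k}(\theta,\psi)$ whenever $Z_0>0$.
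\end{lemma}
\begin{proof}
We have $DZ_k=-\kappa Z_k+(\kappa Z_k+DZ_k)$, and the bracket is available. Lemma \ref{embed} with $\Lambda=0$ makes the $Z_k$ signals. Apply it again with $z=0$ and
\[
L_k=\begin{pmatrix}Z_0-Z_k&Z_k-Z_0\\-Z_k&Z_k\end{pmatrix}.
\]
If the first row has probability $\mu$, the better column pays $Z_0|\mu-f_k|$. Thus $\val L_k=0$, so \eqref{zeq} holds, and we take $o_k=k^+$.
\end{proof}

We next need an initial game whose signals give access to $\theta$. For $0\le k\le3$ put
\[
\phi_k(\theta)=4\binom3k\int_0^1e^{-\theta\tau}\tau^k(1-\tau)^{3-k}d\tau,\qquad\phi_h=\tfrac13(\phi_0+\phi_1+\phi_2).
\]
All of these equal $1$ at $\theta=0$. Integration by parts gives
\[
D\phi_k=(k+1)(\phi_{k+1}-\phi_k)\ \ (k\le2),\qquad (D+\theta)\phi_k=(4-k)(\phi_{k-1}-\phi_k)\ \ (k\ge1).
\]
Combining these identities, we get
\begin{gather*}
D\phi_h=\sum_{k=0}^3(\phi_k-\phi_h),\qquad D\phi_0=\phi_1-\phi_0,\qquad D\phi_1=\tfrac{18}5(\phi_h-\phi_1)-\tfrac25\theta\phi_1,\\
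D\phi_2=2(\phi_1-\phi_2)-\theta\phi_2,\qquad D\phi_3=\phi_2-\phi_3-\theta\phi_3 .
\end{gather*}
This is \eqref{hji} for an uncontrolled irreducible chain on five states with hub $h$, which we call the \emph{clock}. Its signals are the functions $\int_0^1e^{-\theta\tau}P(\tau)d\tau$, where $P$ has degree at most $3$ and integral zero.

Let $\omega(\tau)=\tau^2(1-\tau)^2$. The choices $P=\omega'$, $\omega''$ and $-(\tau\omega')'$ show that
\[
w=\theta\int_0^1e^{-\theta\tau}\omega(\tau)\,d\tau>0,\qquad\theta w,\qquad Dw
\]
are signals. Since $(\tau\omega)'\le3\omega$,
\[
0\le\theta\int_0^1e^{-\theta\tau}\tau\omega\,d\tau=\int_0^1e^{-\theta\tau}(\tau\omega)'d\tau\le3\int_0^1e^{-\theta\tau}\omega\,d\tau .
\]
Hence $\lambda:=Dw/w$ takes values in $[-2,1]$.

For the rest of this section $\Gamma$ is the clock or an extension of it. Let $\mathcal A$ be the set of bounded functions $g$ on $J$ such that $wg$ is available. By Lemma \ref{arith}, $\mathcal A$ is an algebra. It is closed under maxima, minima, and reciprocals of elements bounded away from zero. It contains $\lambda$, and it contains $\theta$ if $J$ is bounded. For every $\eta>0$ it also contains
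\[
\nu=\frac{\theta}{\eta+\theta},
\]
because $w\nu=\val\diag(w,\theta w/\eta)$ by \eqref{par}. Note that $D\nu=\nu(1-\nu)$.

\begin{lemma}\label{arc}
Let $x$ be a bounded solution of $Dx=p(x)$ on $J$ which extends analytically to $0$, with $p$ polynomial. Then there are $m$, $\eta$ and an extension of $\Gamma$ in which $(1-\nu)^mx\in\mathcal A$.
\end{lemma}
\begin{proof}
Let $|x|\le C$. Consider the polynomial map
\[
G(\gamma_1,\gamma_2,\gamma_3,\xi)=\gamma_1\xi+\frac{p(\gamma_2+\gamma_3\xi)-p(\gamma_2)}{\gamma_3}
\]
on the set $\mathcal B=\{|\gamma_1|\le2,\ |\gamma_2|\le C+1,\ |\gamma_3|\le1,\ |\xi|\le4C+4\}$. Fix a positive integer $m>m_0$ as in Lemma \ref{prog}, and put $\varrho=2^{-1/m}$. Choose $\eta$ so small that $X(\nu)=x(\eta\nu/(1-\nu))$ is holomorphic on the closed disc $|\nu|\le\varrho$, with $|X-x(0)|\le1/(2m)$ there. Let $P$ be the Taylor polynomial of $X$ of degree $m-1$, and define $\xi$ by
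\[
x=P(\nu)+\nu^m\xi .
\]
By Cauchy's estimates, each nonconstant coefficient of $P$ has norm at most $1/m$. So $|P-x(0)|\le1$ for $|\nu|\le1$. The maximum principle now gives $|\xi|\le4$ on the disc. For real $\nu\ge\varrho$ we have $|\xi|\le2(2C+1)$. Thus, with $\gamma=(\lambda,P(\nu),\nu^m)$, the pair $(\gamma,\xi)$ stays in $\mathcal B$.

Since $\nu(1-\nu)X'=p(X)$ and $X-P=O(\nu^m)$, the function
\[
R(\nu)=\nu^{-m}\big(p(P)-\nu(1-\nu)P'\big)
\]
is a polynomial. The equation for $x$ becomes
\[
D\xi=-m(1-\nu)\xi+\nu^{-m}\big(p(P+\nu^m\xi)-p(P)\big)+R(\nu).
\]
Put $\Omega=w(1-\nu)^m$ and $z=\Omega\xi$. Then $D\Omega=(\lambda-m\nu)\Omega$, and therefore
\[
Dz=-mz+\Omega G(\gamma,\xi)+\Omega R(\nu).
\]
The functions $\Omega$, $\Omega\gamma$ and $\Omega R(\nu)$ are available, and $z(0+)=0$. By Lemma \ref{prog}, $z$ is a signal in an extension. There $(1-\nu)^m\xi\in\mathcal A$, and the claim follows.
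\end{proof}

\begin{theorem}\label{univ}
Let $x:[0,\infty)\to[0,1]^n$ be analytic and solve $\theta x'=p(x)$, with $p$ polynomial. There is an irreducible finite game with states $o_1,\dots,o_n$ such that, for every $\theta>0$, every optimal Markov strategy of player 1 satisfies
\[
v_1(t,o_k)=\big(x_k(\theta e^{-t}),\,1-x_k(\theta e^{-t})\big)\quad\text{for almost all }t .
\]
In particular one may prescribe $x(\theta)=X(\ln(1+\theta))$, where $X:[0,\infty)\to[0,1]^n$ is any solution of a polynomial equation $X'=\tilde p(X)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{arc} with $J=(0,\infty)$, and put $Z_0=w(1-\nu)^m$ and $Z_k=Z_0x_k$. These functions are available. So are $DZ_0=(\lambda-m\nu)Z_0$ and, by Lemma \ref{arith}(b),
\[
DZ_k=Z_0\big((\lambda-m\nu)x_k+p_k(x)\big).
\]
Lemmas \ref{out} and \ref{ver} give the first claim. For the second, adjoin the coordinate $x_0=\theta/(1+\theta)$. Then $Dx_0=x_0(1-x_0)$ and $Dx=x_0\tilde p(x)$.
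\end{proof}

Any bounded forward trajectory of a polynomial vector field lies in $[0,1]^n$ after an affine change of coordinates. We now come to the main theorem.

\begin{theorem}\label{main}
A function $f:(0,\Theta)\to[0,1]$ is forced if and only if it agrees almost everywhere with a piecewise Briot--Bouquet function.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{reg}. Conversely, let $f$ be piecewise Briot--Bouquet. Starting from the clock, we extend the game once for each interval $[a,b]$ of Definition \ref{bb}.

\emph{Step 1: storing $x$.} Work on $J=(0,b)$. For the first interval, Lemma \ref{arc} gives $x\in\mathcal A$, since $(1-\nu)^{-m}=(1+\theta/\eta)^m\in\mathcal A$. For this interval we set $N=0$.

For any other interval put
\[
\bar\theta=\max(\theta,a)\in\mathcal A,\qquad s=|\bar\theta-c|\in\mathcal A,\qquad\xi=x(\bar\theta).
\]
Let $\ell$ be the affine map tangent at $a$ to $|\theta-c|^Nx$ on $[a,b]$. Define
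\[
\Omega=w\bar\theta^{-m}s^N,\qquad Z=-w\bar\theta^{-m}\ell(\bar\theta),\qquad z=\Omega\xi+Z .
\]
Then $z$ is $C^1$ and vanishes on $(0,a]$. We claim that on $J$
\[
Dz=-mz+\Omega\big(\lambda\xi+\bar\theta q(\bar\theta,\xi)\big)+\lambda Z-w\bar\theta^{1-m}\ell' .
\]
On $(a,b)$ this is the equation $(s^Nx)'=s^Nq$. On $(0,a]$ both sides vanish, by the choice of $\ell$.

Take $\gamma=(\lambda,\bar\theta)$, and let $\mathcal B$ be the product of $[-2,1]$ and the graph of $x$. Neither $\mathcal B$ nor $G=\lambda\xi+\bar\theta q(\bar\theta,\xi)$ depends on $m$. For a large integer $m$, Lemma \ref{prog} makes $z$ a signal. Hence $s^N\xi\in\mathcal A$.

By Lemma \ref{arith}(b) with $\Omega=ws^N$, we obtain $s^NR(\bar\theta,\xi)\in\mathcal A$ for every rational $R$ with no pole on the graph of $x$. On the first interval this reads $R(\theta,x)\in\mathcal A$.

\emph{Step 2: cutting off.} On $(0,\Theta)$ every available function is $O(\theta)$, and $w/\theta$ is bounded below. So an element $\Phi(y)/w$ of $\mathcal A$ on $(0,b)$ extends by the same formula to an element of $\mathcal A$ on $(0,\Theta)$. From now on $J=(0,\Theta)$.

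Let $\chi=\max\{(\theta-a)(b-\theta),0\}\in\mathcal A$. On $(a,b)$, $\chi^N$ is $s^N$ times a polynomial in $\theta$. By Step 1, $\chi^{N+1}R(\theta,x)$, extended by zero outside $(a,b)$, therefore lies in $\mathcal A$ for every $R$ as above.

On $(a,b)$ the map $\chi Dx$ is a rational function of $(\theta,x)$ with no pole on the graph. Indeed $Dx=p(x)$ on the first interval, and $x'=q-Nx/(\theta-c)$ on the others. Thus $g=\chi^{N+2}R(\theta,x)$ is $C^1$ on $J$, and $Dg=\chi^{N+1}\tilde R(\theta,x)$ for another such function $\tilde R$. Both $g$ and $Dg$ lie in $\mathcal A$.

\emph{Step 3: output.} Let $\sigma$ be the sum of the functions $\chi^{N+2}$ over all the intervals. It is positive except at the division points. By Step 2, both $g=\sigma$ and $g=\sigma f$ are $C^1$ and satisfy $g,Dg\in\mathcal A$. Since $D(wg)=w(\lambda g+Dg)$, Lemma \ref{out} applies to $Z_0=w\sigma$ and $Z_1=w\sigma f$. By Lemma \ref{ver}, $f$ is forced.
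\end{proof}

For example, the squared Bessel function $J_0(\theta)^2$ is forced, because $(\theta,J_0,\theta J_0',J_0^2)$ solves a system of type (i). The reciprocal of Euler's gamma function at $2+\theta$ is not forced, because by H\"older's theorem it satisfies no algebraic differential equation.

The model of \cite{GKP} allows compact action sets and countably many states. Theorem \ref{reg} fails under either relaxation.

\begin{remark}\rm
With finitely many states and compact action sets, every smooth $f:[0,\Theta]\to[0,1]$ is forced. Indeed, Lemma \ref{embed} and its proof remain valid for continuous families of linear forms. A smooth function on $[0,\Theta]$ is a difference of two smooth convex functions, and each of these is the maximum of its tangent lines. Since $w$ and $\theta w$ are signals, $w$ times a smooth function is thus the value of a game on $[0,\Theta]^2$ whose payoff is linear in the signals. As $\lambda$ is smooth, the proof of Lemma \ref{out} applies to $Z_0=w$ and $Z_1=wf$.
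\end{remark}

\begin{remark}\rm
With countably many states, a single player with two actions may have to switch infinitely often. Take absorbing states $0,1,2$ with costs $0,1,2$, and give all other states cost zero. For $j\ge2$, the state $b_j$ is left at rate one, for $2$ with probability $p_j=(1+e^{1/j})^{-1}$ and for $0$ otherwise. In the state $a_j$, player 1 chooses between these rates and a jump to $1$ at rate one. Then $d_j=\psi_{b_j}-\psi_{a_j}$ solves
\[
Dd_j+d_j=\max\{1+p_j(e^{2\theta}-1)-e^\theta,\,0\}.
\]
So $d_j$ vanishes for $\theta\le1/j$ and is positive afterwards. Also $d_j\le e^2$ on $[0,1]$.

In the initial state, the first action jumps at rate $c_j$ to $b_j$ for even $j$ and to $a_j$ for odd $j$. The second action does the reverse. The two entries of the local game differ by $\sum_j(-1)^jc_jd_j(\theta)$. Choose $c_j>0$ with $e^2\sum_{k>j}c_k<c_jd_j(1/(j-1))$ for all $j$. Then this difference has sign $(-1)^j$ near $\theta=1/(j-1)$. The chain is still in its initial state at any given time with positive probability. By the proof of Lemma \ref{ver}, every optimal strategy alternates between the two actions forever.
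\end{remark}

\section{Analysis of Finite Horizon Cost Criterion}
In this section $D=d/dT$, $\psi$ solves \eqref{fhji}, and signals are functions of $T$. Lemmas \ref{embed}, \ref{prog} and \ref{out} hold with the same proofs, because the hub and the added states carry no cost.

\begin{theorem}\label{fh}
{\rm(a)} Every finite game with horizon $T$ has a saddle point that is analytic in $t$ outside a finite set and whose supports change finitely often.

{\rm(b)} Let $X:[0,\infty)\to[0,1]^n$ solve $X'=p(X)$, with $p$ polynomial. There is an irreducible finite game with states $o_1,\dots,o_n$ such that, for every $T$, every optimal Markov strategy of player 1 satisfies
\[
v_1(t,o_k)=\big(X_k(T-t),\,1-X_k(T-t)\big)\quad\text{for almost all }t\in[0,T].
\]
In this game $e^{-\rho T}\psi(T)=\psi^*+O(e^{-T})$ for a constant $\rho$ and a positive vector $\psi^*$, which solve the ergodic HJI equation $\rho\psi^*=H(1,\psi^*)$.
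\end{theorem}
\begin{proof}
(a) Equation \eqref{fhji} has no singular point. The arguments given for $c>0$ in Section 3 therefore apply at every point of $[0,T]$.

(b) As clock take the chain on $\{0,h,2\}$ with costs $-\frac35,0,\frac35$ and rates $\pi_{0h}=\pi_{2h}=\frac45$, $\pi_{h0}=\pi_{h2}=\frac25$, $\pi_{02}=\pi_{20}=0$. Put $\nu=1-e^{-T}$. Differentiation shows that its values are
\[
e^{T/5}\big(1-\tfrac25\nu\big)^2,\qquad e^{T/5}\big(1-\tfrac25\nu\big)\big(1+\tfrac15\nu\big),\qquad e^{T/5}\big(1+\tfrac15\nu\big)^2 .
\]
Hence $w=e^{T/5}\nu$ and $\nu w$ are signals. By Lemma \ref{arith}(b), $w$ times any polynomial in $\nu$ is available.

Write $X=P(\nu)+\nu\xi$, where $P(\nu)=X(0)+\nu p(X(0))$. Then $\xi$ is bounded. For a positive integer $m$ let $\Omega=w(1-\nu)^m$ and
\[
z=\Omega\xi=e^{(1/5-m)T}\big(X-P(\nu)\big).
\]
Then $z(0)=0$ and
\[
Dz=-mz+\Omega G(\nu,\xi),\qquad G=\frac\xi5+\frac{p(P(\nu)+\nu\xi)-(1-\nu)p(X(0))}{\nu}.
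\]
The map $G$ is a polynomial and does not depend on $m$. For large $m$, Lemma \ref{prog} makes $z$ a signal. Then $\Omega$ times any polynomial in $(\nu,\xi)$ is available.

Put $Z_0=\nu\Omega$ and $Z_k=Z_0X_k$. Since $DZ_0=\Omega\big(2(1-\nu)+(\frac15-m)\nu\big)$, these functions and their derivatives are all of that form. Lemmas \ref{out} and \ref{ver} give the optimal strategies.

The value of every added state differs from $\psi_h$ by $O(e^{(1/5-m)T})$. With $\rho=\frac15$, the function $\phi=e^{-\rho T}\psi$ thus converges at rate $O(e^{-T})$ to a positive vector $\psi^*$. It solves $\phi'=H(1,\phi)-\rho\phi$, so its limit is a zero of the right side.
\end{proof}

\begin{remark}\rm
In the limit equation all actions at $o_k$ are tied, and the gain from following $X$ decays exponentially in the remaining time. Part (b) concerns exact optimality. It shows that convergence of the relative values does not imply convergence, or even eventual periodicity, of the saddle points.
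\end{remark}

\section{Conclusions}
For finite games, the mixing probabilities that the discounted risk-sensitive criterion can force on a player are exactly the piecewise Briot--Bouquet functions of $\theta e^{-\alpha t}$. In particular, the measurable saddle point of \cite{GKP} can be chosen with finitely many switches and with a stationary limit. The games built for the converse are irreducible, and their costs can be made nonnegative by adding a constant. We have not treated non-zero sum games, where the Lipschitz property of the value of a matrix game used in Section 3 has no direct substitute.

\begin{thebibliography}{99}
\bibitem{BK} T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games, Math. Oper. Res. 1 (1976), 197--208.
\bibitem{Da} R. S. Datta, Universality of Nash equilibria, Math. Oper. Res. 28 (2003), 424--432.
\bibitem{GGPP} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, Zero-sum games for continuous-time Markov decision processes with risk-sensitive average cost criterion, arXiv:2109.08837.
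\bibitem{GKP} M. K. Ghosh, K. Suresh Kumar and C. Pal, Zero-sum risk-sensitive stochastic games for continuous time Markov chains, Stoch. Anal. Appl. 34 (2016), 835--851; arXiv:1603.02400.
\bibitem{GP} S. Golui and C. Pal, Continuous-time zero-sum games for Markov decision processes with discounted risk-sensitive cost criterion, Dyn. Games Appl. 12 (2022), 485--512.
\bibitem{J} S. C. Jaquette, A utility criterion for Markov decision processes, Management Sci. 23 (1976), 43--49.
\bibitem{LSS} E. Lehrer, E. Solan and O. N. Solan, The value functions of Markov decision processes, Oper. Res. Lett. 44 (2016), 587--591.
\bibitem{Mi} B. L. Miller, Finite state continuous time Markov decision processes with a finite planning horizon, SIAM J. Control 6 (1968), 266--280.
\bibitem{RS} M. Rabe and S. Schewe, Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games, Acta Inform. 48 (2011), 291--315.
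\bibitem{SS} L. S. Shapley and R. N. Snow, Basic solutions of discrete games, in Contributions to the Theory of Games I, Princeton University Press, 1950, 27--35.
\bibitem{Sm} S. Smale, On the differential equations of species in competition, J. Math. Biol. 3 (1976), 5--7.
\bibitem{ZGX} J. Zhang, X. Guo and L. Xia, Zero-sum risk-sensitive continuous-time stochastic games with unbounded payoff and transition rates and Borel spaces, arXiv:2103.04057.
\end{thebibliography}

\end{document}
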